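# Upper and Lower Bounds for Register Allocation as Constraint Satisfaction over Control-flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Goharshady solve the Partial Constraint Satisfaction Problem (PCSP) with domain $D$ over the control-flow graph $G$ of a structured program in time $O(|G|\cdot|D|^6)$. For register allocation with $r$ registers and at most $V$ live variables, this gives $O(|G|\cdot r^6\cdot V^{6r})$. We study how far this bound can be lowered when registers are interchangeable, lifetimes come from liveness analysis, and branch conditions write no variables.

Let $\omega$ be the matrix multiplication exponent. We decide spill-free allocation in time $O(|G|\cdot(r!)^{\omega+\varepsilon})$, and in time $O(|G|\cdot(r!)^{\omega/2+\varepsilon})$ for programs without `break` and `continue`. Under the treewidth version of the Strong Exponential Time Hypothesis (tw-SETH), these exponents cannot go below $2$ and $1$. Without any hypothesis, the optimal exponent for structured programs equals that of constraint satisfaction on series-parallel graphs with constraints given by formulas. For minimum-cost allocation with polynomially bounded integer costs, we lower the constant $6$ in $V^{6r}$ to $\omega+1+\varepsilon$. Under SETH for linear-depth circuits, it cannot go below $3$.

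**Keywords:** Structured Programs · Register Allocation · Constraint Satisfaction · Fine-grained Complexity · Symmetric Groups

## 1 Introduction

***PCSP and Register Allocation.*** In a PCSP over a graph, every vertex receives a value from a domain $D$, every edge charges a cost that depends on the values at its ends, and the total is minimized. Cai and Goharshady [1] solve this problem over control-flow graphs (CFGs) of structured programs in time $O(|G|\cdot|D|^6)$, using Series-Parallel-Loop (SPL) decompositions. Among their applications, the exponent matters most in register allocation, where a value is an entire placement of variables in registers. Their bound there is $O(|G|\cdot r^6\cdot V^{6r})$. Even in the *spill-free* problem, which asks whether all variables fit in registers, the domain has $r!$ elements.

***Exact Algorithms.*** Chaitin et al. [3] modelled register allocation as graph colouring, and Thorup [4] showed that structured programs have bounded treewidth. This led to a linear-time spill-free algorithm for fixed $r$ [5] and a polynomial-time minimum-cost algorithm for fixed $r$ [6]. The best earlier bound we know of is due to Cai, Goharshady, Hitarth and Lam [2], who introduced SPL decompositions. Their dynamic program spends about $V^{5r}$ steps per statement, which is $(r!)^{5+o(1)}$ when $V=r$.

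***Hardness.*** Garey, Johnson, Miller and Papadimitriou [8] proved that colouring circular arcs, which is allocation in a single loop, is NP-complete. Their proof uses products of symmetric groups. Krause [7] proved that minimum-cost allocation in structured programs is W[SAT]-hard with parameter $r$. Neither result identifies the constant in the exponent. We know of no earlier result that even excludes a $2^{O(r)}$ dependence for the spill-free problem.

The Exponential Time Hypothesis has recently been reported false [16]. We use two hypotheses of Lampis [12, 13] that remain open, in the form given in [11].

- **tw-SETH.** For no $\delta>0$ can satisfiability of a CNF formula $\psi$, given with a width-$t$ tree decomposition of its primal graph, be decided in time $(2-\delta)^t|\psi|^{O(1)}$.
- **LD-C-SETH.** For no $\delta>0$ can satisfiability of bounded fan-in circuits with $\nu$ inputs, size $s$ and depth at most $\delta\nu$ be decided in time $(2-\delta)^\nu s^{O(1)}$.

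The $k$-Orthogonal Vectors hypothesis, taken for all $k$, implies LD-C-SETH, which implies tw-SETH; see [11].

***Our Contribution.*** Call a program *jump-free* if it has no `break` or `continue`. In the model of Section 2 we prove the following bounds. The table omits polynomial factors in the input size and an arbitrarily small change in each exponent's constant. The minimum-cost rows concern polynomially bounded integer costs.

| Problem | Programs | Upper bound | Lower bound | Hypothesis |
|---|---|---|---|---|
| spill-free | structured | $(r!)^{\omega}$ | $(r!)^{2}$ | tw-SETH |
| spill-free | jump-free | $(r!)^{\omega/2}$ | $r!$ | tw-SETH |
| minimum-cost | structured | $V^{(\omega+1)r}$ | $V^{3r}$ | LD-C-SETH |
| minimum-cost | jump-free | $V^{\omega r}$ | $V^{2r}$ | LD-C-SETH |

It is known that $\omega<2.372$ [14], and a recent preprint gives $\omega\le 9/4$ [15]. With the latter value and the stated hypotheses, the four constants lie in $[2,2.25]$, $[1,1.125]$, $[3,3.25]$ and $[2,2.25]$.

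We do not close these gaps, but we prove two sharp results for the spill-free problem that need no hypothesis. Its optimal exponent on structured programs *equals* that of succinct constraint satisfaction on series-parallel graphs (Theorem 3). Moreover, the size of our tables is optimal up to a factor polynomial in $r$ (Theorem 5).

The main tool is a universality theorem. With ten extra registers, the interference graph of a loop-free program can enforce any Boolean formula about how the other registers are permuted (Theorem 2). For the jump-free lower bound, we combine it with a construction that Cohn and Umans [9] designed for multiplying matrices.

***Organization.*** Section 2 fixes the model, and Section 3 presents the algorithm. Section 4 proves the universality theorem. Sections 5 and 6 give the lower bounds for spill-free and minimum-cost allocation.

## 2 SPL Decompositions and Register Allocation

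***Structured Programs.*** As in [1, 2], programs are generated by

$$P := \mathit{stmt}\mid\texttt{break}\mid\texttt{continue}\mid P;P\mid\texttt{if }\varphi\texttt{ then }P\texttt{ else }P\texttt{ fi}\mid\texttt{while }\varphi\texttt{ do }P\texttt{ od}.$$

A statement reads some variables and then writes some. A condition $\varphi$ only reads. In a complete program, every `break` and `continue` lies inside a loop.

***SPL Graphs.*** The CFG of a program fragment has four special vertices $S,T,B,C$. A statement, a `break` and a `continue` give the single edge $(S,T)$, $(S,B)$ and $(S,C)$, respectively. Larger graphs are built by three operations.

1. *Series.* Merge $T_1$ with $S_2$, $B_1$ with $B_2$, and $C_1$ with $C_2$. The result starts at $S_1$ and terminates at $T_2$.
2. *Parallel.* Merge the four corresponding pairs of special vertices. The condition is read at $S$.
3. *Loop.* Add new special vertices $S,T,B,C$ and the edges $(S,S_1)$, $(S,T)$, $(T_1,S)$, $(C_1,S)$, $(B_1,T)$. The condition is read at the *head* $S$.

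We keep parallel edges, since they may carry different statements. The parse tree is the *SPL decomposition*. Its node $u$ corresponds to a subgraph $G_u$ with special vertices $S_u,T_u,B_u,C_u$.

***Register Allocation.*** A variable is *live* at a vertex $p$ if some path from $p$ reads it before writing it. The sets $L(p)$ of live variables are part of the input, whose size we denote by $n$. As in [1, 2], the vertices where a variable is live form a connected subgraph, its *lifetime*. Let $V=\max(r,\max_p|L(p)|)$ and $[r]=\{1,\dots,r\}$.

An *allocation* $f$ maps each variable to a register in $[r]$ or spills it. Variables live at a common vertex may not share a register. The cost of $f$ is $\sum_e c(e,f)$, where $c(e,f)$ is a nonnegative integer that depends only on the allocation of the variables live at the ends of $e$. We assume that $c$ can be evaluated in time $V^{O(1)}$. We also assume that registers are *interchangeable*, meaning that permuting them does not change $c$.

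Given a budget $W$, the *minimum-cost* problem asks for a cheapest allocation if one of cost at most $W$ exists. An example is the total weight of the spilled variables, where each weight is charged to one edge incident to the variable's lifetime. The *spill-free* problem is the case of unit weights and $W=0$.

We write $\mathrm{Sym}(M)$ for the group of permutations of $M$ and $\mathrm{Sym}(r)$ for $\mathrm{Sym}([r])$. Products are defined by $(gh)(i)=g(h(i))$.

## 3 Our Algorithm

***States.*** A *state* at $p$ is a pair $(U,\alpha)$ with $U\subseteq L(p)$, $|U|\le r$ and $\alpha\in\mathrm{Sym}(r)$. It puts the $i$-th variable of $U$, in a fixed order, in register $\alpha(i)$ and spills the rest of $L(p)$. Let $K$ be the largest number of choices for $U$ at a vertex. Then $K\le(eV/r)^r$, so $K\cdot r!\le e\sqrt r\,V^r$. In the spill-free problem, we reject if $V>r$ and otherwise allow only $U=L(p)$, so $K=1$.

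For states $X,Y$ at the ends of an edge $e$, let $\hat c(e,X,Y)$ be $\infty$ if they disagree on a common variable, and the cost of $e$ otherwise. Since lifetimes are connected, this PCSP has the same optimum as the allocation problem.

***Liveness at a Loop.*** The algorithms of [1, 2] keep the values at $B$ and $C$ as indices of their tables. In register allocation, both are determined by the value at the loop head.

**Lemma 1.** *Let $u$ be a loop node with body $v$. The live sets of $S_v,T_v,B_v,C_v,T_u$ are contained in $L(S_u)$. In any choice of states of finite cost, the states at these vertices agree with the state at $S_u$.*

*Proof.* The five new edges neither read nor write, so $L(S_v)$ and $L(T_u)$ are contained in $L(S_u)$. By induction on the decomposition, $T_v,B_v,C_v$ have no outgoing edges in $G_v$ and carry no condition. Each therefore has just one successor in $G$, which gives $L(T_v)=L(C_v)=L(S_u)$ and $L(B_v)=L(T_u)$. The vertices $S_v,T_v,C_v,T_u$ are adjacent to $S_u$, and $B_v$ is adjacent to $T_u$. This proves the second claim. ∎

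***Our SPL-based Algorithm.*** Let $u$ be a node of the decomposition, and let $Z$ be a state at the head of its nearest proper loop ancestor. By Lemma 1, $Z$ restricts to states $Z|_{B_u}$ and $Z|_{C_u}$. If there is no such ancestor, then $B_u$ and $C_u$ are isolated and $Z$ is a dummy.

Let $\mathrm{dp}[u,Z](X,Y)$ be the least cost of the edges of $G_u$ when $S_u,T_u,B_u,C_u$ have the states $X,Y,Z|_{B_u},Z|_{C_u}$. Values above $W$ are replaced by $\infty$. We compute this matrix only for the at most $K$ states $Z=(U,\mathrm{id})$.

1. *Atomic Nodes.* The entry is $\hat c(e,X,Y)$ for a statement, $\hat c(e,X,Z|_{B_u})$ for `break`, and $\hat c(e,X,Z|_{C_u})$ for `continue`.

2. *Series Nodes.* Apart from $B_u$ and $C_u$, whose states are fixed, the children $v,w$ share one vertex. Hence
$$\mathrm{dp}[u,Z](X,Y)=\min_{X'}\ \mathrm{dp}[v,Z](X,X')+\mathrm{dp}[w,Z](X',Y).$$

3. *Parallel Nodes.* We add the children's matrices entrywise.

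4. *Loop Nodes.* Let $v$ be the body. By Lemma 1, the entry is $\infty$ unless $Y$ agrees with $X$. In that case it equals
$$\lambda(X)=\mathrm{dp}[v,X](X|_{S_v},X|_{T_v})+\sum_{e\text{ new}}c(e,X).$$
Registers are interchangeable, so $\lambda(U,\alpha)=\lambda(U,\mathrm{id})$. Thus the matrices computed for $v$ suffice.

The optimum is the least entry at the root, and an allocation is recovered by tracing back.

***Runtime.*** Each matrix has order at most $K\cdot r!$. A series step reduces to $(W+1)^2$ Boolean matrix products, one for each pair of finite values of the two summands. The other steps take time $V^{O(1)}$ per entry. The total is

$$|G|\cdot(W+1)^2\cdot K\cdot(K\cdot r!)^{\omega+\varepsilon}\cdot V^{O(1)}.$$

***Jump-free Programs.*** Here the matrices do not depend on $Z$. By interchangeability, the entry at $((U,\alpha),(U',\beta))$ depends only on $U$, $U'$ and $\alpha^{-1}\beta$, so we store $K^2r!$ entries. Each Boolean product is now the support of a product of two $K\times K$ matrices over the group ring $\mathbb Z[\mathrm{Sym}(r)]$. The coefficients of this product lie between $0$ and $K\cdot r!$.

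We use the fast Fourier transform of Clausen and Baum [10]. Young's seminormal form gives an isomorphism

$$\mathbb Q[\mathrm{Sym}(r)]\cong\bigoplus_i\mathbb Q^{d_i\times d_i},\qquad\sum_i d_i^2=r!.$$

This map and its inverse can be evaluated with $r!\cdot r^{O(1)}$ arithmetic operations, using explicit constants whose denominators have no prime factor above $r$. After transforming, we multiply one pair of matrices of order $Kd_i$ for each $i$. Up to a constant, the number of operations is

$$\sum_i(Kd_i)^{\omega+\varepsilon}\le\Big(\sum_iK^2d_i^2\Big)^{(\omega+\varepsilon)/2}=\big(K\sqrt{r!}\big)^{\omega+\varepsilon}.$$

To keep the numbers short, fix a recursive matrix multiplication scheme over $\mathbb Q$ and a prime $p>r$ that divides none of its denominators. We compute modulo the least power of $p$ above $K\cdot r!$, which determines the integer result.

Substituting the bounds on $K$ and adjusting $\varepsilon$ gives the following.

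**Theorem 1.** *In the model of Section 2, for every $\varepsilon>0$:*

*(a) Spill-free allocation can be solved in time $O(|G|\cdot(r!)^{\omega+\varepsilon})$. For jump-free programs, the time is $O(|G|\cdot(r!)^{\omega/2+\varepsilon})$.*

*(b) Minimum-cost allocation with integer costs and budget $W$ can be solved in time $|G|\cdot(W+1)^2\cdot V^{(\omega+1+\varepsilon)r+O(1)}$. For jump-free programs, $\omega+1$ can be replaced by $\omega$.*

## 4 Programs that Define Sets of Permutations

All allocations in this section are spill-free. The statement `def x` only writes $x$, and `use x` only reads $x$. Applied to a set of variables, they denote a sequence of such statements. The condition `*` reads no variable.

***Blocks.*** A *block* is a fragment built by the four rules below. It has inputs $x_1,\dots,x_r$, separate outputs $y_1,\dots,y_r$, and private variables. It may also write the global variables $z_1,\dots,z_r$. We always place it so that exactly the outputs are live at $T$ and, if it contains a `break`, exactly the $z_i$ are live at $B$.

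Each rule maintains three properties. Exactly the inputs are live at $S$. At most $r$ variables are live at any vertex. All lifetimes are connected, because pieces of the same lifetime are always joined at a merged special vertex.

Put $z_i$ in register $i$. The *relation* $R(P)\subseteq\mathrm{Sym}(r)^2$ of a block $P$ consists of the pairs $(\alpha,\beta)$ for which some allocation puts each $x_i$ in $\alpha(i)$ and each $y_i$ in $\beta(i)$. A jump-free block *defines* $A\subseteq\mathrm{Sym}(r)$ if its relation is

$$\widehat A=\{(\alpha,\alpha g):\alpha\in\mathrm{Sym}(r),\ g\in A\}.$$

We compose relations from left to right.

1. *Basic Blocks.* Let $I_1,\dots,I_s$ and $J_1,\dots,J_s$ be partitions of $[r]$ with $|I_j|=|J_j|$. Take
$$\texttt{use }x_{J_1};\ \texttt{def }y_{I_1};\ \dots;\ \texttt{use }x_{J_s};\ \texttt{def }y_{I_s}.$$
Exactly $r$ variables are live at the start and after each $\texttt{def }y_{I_j}$, and every other live set along the block is contained in one of these. Consecutive full sets differ by exchanging $x_{J_j}$ for $y_{I_j}$. An allocation is therefore valid exactly when $\beta(I_j)=\alpha(J_j)$ for all $j$. The block defines $\{g:g(I_j)=J_j\text{ for all }j\}$.

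2. *Series.* Identify the outputs of $P_1$ with the inputs of $P_2$. Then $R(P_1;P_2)=R(P_1)\circ R(P_2)$. If the blocks define $A_1$ and $A_2$, the result defines $A_1A_2$.

3. *Parallel.* Give $P_1$ and $P_2$ the same inputs and outputs. Then `if * then P₁ else P₂ fi` has relation $R(P_1)\cap R(P_2)$. If the blocks define $A_1$ and $A_2$, the result defines $A_1\cap A_2$.

4. *Tests.* Suppose a jump-free block defines $A$. Exchanging the two partitions in each basic block and reversing every series composition gives a block $P'$ that defines $A^{-1}$. Let the outputs of $P'$ be the $z_i$. Let `Id` be the basic block for $\{\mathrm{id}\}$, with the same inputs as $P'$. In `if * then P′; break else Id fi`, the first branch requires $\alpha^{-1}\in A^{-1}$ and the second requires $\beta=\alpha$. The relation of this block is
$$?A=\{(\alpha,\alpha):\alpha\in A\}.$$

Basic blocks define every singleton. They also define every *Young subgroup*, that is, the group of all permutations preserving each class of a partition. Rules 1 and 2 are essentially the correspondence used in [8]. The extra power comes from intersection.

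The *closure* of a jump-free block $P$ is `def x; P; use y`. The closure of any other block is

`def z; while * do def x; P; use y; def z od; use z`.

These programs supply the required live sets at $T$ and $B$, and their lifetimes are connected. Since registers can be renamed, the closure has a spill-free allocation if and only if $R(P)\neq\emptyset$.

***Coupling Two Swaps.*** A basic block can offer two independent swaps. Intersection lets us demand both or neither.

**Lemma 2.** *For any four distinct points, written $1,2,3,4$,*

$$\{\mathrm{id},(12)(34)\}=\langle(12),(34)\rangle\ \cap\ \big(\langle(13),(24)\rangle\cdot\langle(14),(23)\rangle\big).$$

*Proof.* The left side is contained in the right because $(13)(24)\cdot(14)(23)=(12)(34)$. It remains to exclude $(12)$ and $(34)$. Consider the action on the three ways of splitting the points into two pairs. Both $(12)$ and $(34)$ act as the same transposition. The two factors of the product act as the subgroups generated by the other two transpositions. Their product consists of the identity, those two transpositions and a 3-cycle. ∎

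***Flags.*** Let $r=m+10$ with $m\ge2$. Split $[r]$ into $M=[m]$, a set $Q$ of four points, and three pairs. Let $t_1,t_2,t_3$ be the transpositions of these pairs, and put

$$\Gamma=\mathrm{Sym}(M)\times\mathrm{Sym}(Q)\times\langle t_1\rangle\times\langle t_2\rangle\times\langle t_3\rangle.$$

For $g\in\Gamma$, let $g_M$ be its restriction to $M$. Let the *flag* $\mathrm{fl}_a(g)\in\{0,1\}$ record whether $g$ swaps the $a$-th pair. We use the Young subgroups

$$\Gamma_a=\{g\in\Gamma:\mathrm{fl}_a(g)=0\},\qquad\Delta=\{g\in\Gamma:g_M=\mathrm{id}\},\qquad\Delta_a=\Gamma_a\cap\Delta.$$

**Lemma 3.** *Each of the following sets can be defined using $O(1)$ basic blocks.*

*(a) For $N\in\{M,Q\}$, $i\in N$ and $\emptyset\ne J\subsetneq N$, the set*
$$\mathrm{Read}_a(i,J)=\{g\in\Gamma:\ \mathrm{fl}_a(g)=1\iff g(i)\in J\}.$$

*(b) For $\{a,b,c\}=\{1,2,3\}$, the set*
$$\mathrm{Gate}_a=\{g\in\Gamma:\ \mathrm{fl}_a(g)=\mathrm{NAND}(\mathrm{fl}_b(g),\mathrm{fl}_c(g))\}.$$

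*Proof.* (a) Choose $j\in J$, $j'\in N\setminus J$ and $h\in\mathrm{Sym}(N)$ with $h(i)=j$. Let $Y$ and $Y'$ be the stabilizers in $\Gamma_a$ of the set $J$ and the point $i$. Both are Young subgroups. We claim that

$$YhY'=\{g\in\Gamma_a:g(i)\in J\},\qquad Y(j\,j')hY'=\{g\in\Gamma_a:g(i)\notin J\}.$$

The inclusions from left to right are immediate. Conversely, if $g\in\Gamma_a$ and $g(i)\in J$, choose $y\in Y$ with $y(j)=g(i)$. Then $h^{-1}y^{-1}g\in Y'$. The second identity follows in the same way, since $Y$ is transitive on $N\setminus J$. As $t_a$ is central in $\Gamma$,

$$\mathrm{Read}_a(i,J)=Y\cdot\{\mathrm{id},(j\,j')t_a\}\cdot\{t_ah\}\cdot Y'.$$

Lemma 2 supplies the second factor.

(b) Name the points of $Q$ as $00,01,10,11$. The set

$$\mathrm{Read}_b(00,\{10,11\})\cap\mathrm{Read}_c(00,\{01,11\})\cap\mathrm{Read}_a(00,\{00,01,10\})$$

consists of those $g\in\mathrm{Gate}_a$ for which $g(00)$ spells the flags $b$ and $c$. Multiplying it by $\mathrm{Sym}(Q)$ gives $\mathrm{Gate}_a$. ∎

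***Universality.*** Formulas below use constants, negation, and binary conjunction and disjunction. With linear overhead, we rewrite them using only NAND and the constant $1$.

**Theorem 2.** *Let $r=m+10$ with $m\ge2$, and let $\varphi$ be a formula of size $s$.*

*(a) If the atoms of $\varphi$ have the form "$g(i)=j$" with $i,j\in M$, then some jump-free block defines $\{g\in\mathrm{Sym}(M):\varphi(g)\}$.*

*(b) If the atoms have the forms "$\alpha(i)=j$" and "$\beta(i)=j$" with $i,j\in M$, then some block has the relation $\{(\alpha,\beta)\in\mathrm{Sym}(M)^2:\varphi(\alpha,\beta)\}$.*

*The blocks have $O(rs)$ statements and can be constructed in polynomial time.*

*Proof.* (a) By induction on $\varphi$, for any $a$ we define the set

$$A_a[\varphi]=\{g\in\Gamma:\mathrm{fl}_a(g)=\varphi(g_M)\}.$$

For an atom, this is $\mathrm{Read}_a(i,\{j\})$. For the constant $1$, it is $t_a\Gamma_a$. For a gate, let $b,c$ be the other two indices. Then

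$$A_a[\mathrm{NAND}(\varphi',\varphi'')]=\big(A_b[\varphi']\cap A_c[\varphi'']\cap\mathrm{Gate}_a\big)\cdot\Delta_a.$$

Indeed, the intersection allows every $g_M$ and forces the three flags to be the values of the gate and its children. Multiplying by $\Delta_a$ preserves $g_M$ and flag $a$, and frees everything else. The required set is $(A_1[\varphi]\cdot\{t_1\})\cap\mathrm{Sym}(M)$.

(b) In the same way, we build blocks for

$$R_a[\varphi]=\{(\alpha,\beta)\in\Gamma^2:\mathrm{fl}_a(\beta)=\varphi(\alpha_M,\beta_M)\}$$

from the identities

$$
\begin{aligned}
R_a[1]&=\widehat\Gamma\circ{?(t_a\Gamma_a)},\\
R_a[\beta(i)=j]&=\widehat\Gamma\circ{?\mathrm{Read}_a(i,\{j\})},\\
R_a[\alpha(i)=j]&=\widehat\Delta\circ{?\mathrm{Read}_a(i,\{j\})}\circ\widehat{\Gamma_a},\\
R_a[\mathrm{NAND}(\varphi',\varphi'')]&=\big(R_b[\varphi']\cap R_c[\varphi'']\big)\circ{?\mathrm{Gate}_a}\circ\widehat{\Delta_a}.
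\end{aligned}
$$

In the first three lines, the test forces one permutation into $\Gamma$, and hence all of them. In the third line, the first factor preserves $\alpha_M$, the test records the atom in flag $a$, and the last factor frees everything except that flag. The fourth line is justified as in (a). The required relation is

$$?\mathrm{Sym}(M)\circ R_1[\varphi]\circ\widehat{\{t_1\}}\circ{?\mathrm{Sym}(M)}.$$

In both parts, each subformula is translated once, for one flag, and contributes $O(1)$ basic blocks of $2r$ statements each. ∎

## 5 Lower Bounds for Spill-free Allocation

***Succinct Series-Parallel CSP.*** An instance is an expression built with $\circ$ and $\cap$ from binary relations on $D=\{0,1\}^\ell$. Each relation is given by a formula in $2\ell$ variables. The question is whether the value of the expression is nonempty. This is the zero-cost case of the PCSP of [1] over loop-free programs, with formulas in place of tables. It includes triangle detection in a graph whose adjacency relation is given by a formula.

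Let $\tau$ be the infimum of all $\kappa$ for which instances of size $s\ge\ell$ can be decided in time $2^{\kappa\ell}s^{O(1)}$. Let $\rho$ be the infimum of all $\kappa$ for which spill-free allocation can be decided in time $(r!)^\kappa n^{O(1)}$. Define $\rho_0$ in the same way for jump-free programs.

**Theorem 3.** *We have $\rho=\tau\le\omega$ and $\tau/2\le\rho_0\le\omega/2$.*

Theorem 1 gives $\rho\le\omega$ and $\rho_0\le\omega/2$. We prove the other three inequalities after a lemma on encodings.

**Lemma 4.** *Let $H\le\mathrm{Sym}(m)$ be a Young subgroup, and let $\ell\le\log_2|H|-m$. There is a surjection $\pi:H\to\{0,1\}^\ell$ whose bits are given by formulas over the atoms "$h(i)=j$". These formulas can be constructed in time $m^{O(1)}$.*

*Proof.* For each class $p_1<\dots<p_k$ of $H$ and each $i\le k$, count the indices $j<i$ with $h(p_j)>h(p_i)$. These counts form the inversion table, so as $h$ varies they range independently over $\{0,\dots,i-1\}$. Keep the lowest $\lfloor\log_2 i\rfloor$ bits of each count. This gives a surjection onto strings of at least $\log_2|H|-m$ bits, of which we retain $\ell$. Each comparison has a formula of size $O(m^2)$. The bits of a sum of at most $m$ bits have polynomial-size formulas, by carry-save addition. ∎

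***Proof that $\tau\le\rho$.*** Choose the least $m\ge2$ with $\log_2m!-m\ge\ell$, and let $r=m+10$. Then $\log_2r!=(1+o(1))\ell$. Take $\pi:\mathrm{Sym}(m)\to D$ from Lemma 4. Replace each relation $R$ of the instance by

$$\{(\alpha,\beta):(\pi(\alpha),\pi(\beta))\in R\}.$$

This replacement commutes with $\cap$. It also commutes with $\circ$, because $\pi$ is surjective. Realize the new relations by Theorem 2(b), combine the blocks as the expression prescribes, and take the closure. The resulting program has polynomial size. It has a spill-free allocation exactly when the expression is nonempty. ∎

***Proof that $\rho\le\tau$.*** Follow the algorithm of Section 3 with $K=1$ and $W=0$, so that every matrix is a relation. Write a state as a list of $r$ register numbers, using $\ell=r\lceil\log_2r\rceil=(1+o(1))\log_2r!$ bits.

The relation at an atomic node has a formula of size $r^{O(1)}$, which also checks that both strings encode permutations. The same holds at a loop node once its single value $\lambda$ is known.

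That value is determined by one entry of the relation of the loop body. This relation is an expression in $\circ$ and $\cap$ over atomic nodes and inner loops. We test the entry by intersecting the expression with a singleton and solving one succinct instance. Processing loops from the inside out, and then the root, uses $O(n)$ instances of size $n\cdot r^{O(1)}$. ∎

***Proof that $\tau\le2\rho_0$.*** A jump-free block constrains only $\alpha^{-1}\beta$, so one permutation must now encode both ends of an edge. Let $M$ be the set of the $m=q(q+1)/2$ triples of nonnegative integers with sum $q-1$. Let $H_a\le\mathrm{Sym}(M)$ be the Young subgroup that preserves the $a$-th coordinate. Its order is $1!\,2!\cdots q!$. Cohn and Umans prove the following *triple product property* [9, proofs of Theorem 3.3 and Lemma 2.1].

> If $\{a,b,c\}=\{1,2,3\}$ and $h_ah_bh_c=\mathrm{id}$ with $h_a\in H_a$, $h_b\in H_b$ and $h_c\in H_c$, then all three factors are the identity.

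Choose the least $q\geq2$ with $\log_2|H_1|-m\ge\ell$, and let $r=m+10$. Stirling's formula gives

$$\log_2|H_1|=\tfrac12q^2\log_2q+O(q^2),\qquad\log_2r!=q^2\log_2q+O(q^2).$$

Thus $\log_2r!=(2+o(1))\ell$. Take surjections $\pi_a:H_a\to D$ from Lemma 4. For $a\ne b$ and $R\subseteq D^2$, put

$$A_{ab}[R]=\{h^{-1}h':h\in H_a,\ h'\in H_b,\ (\pi_a(h),\pi_b(h'))\in R\}.$$

This set is nonempty exactly when $R$ is. We define it by induction on the expression.

1. *Leaves.* Let $g=h^{-1}h'$ with $h\in H_a$ and $h'\in H_b$. Then $h'(p)=h(g(p))$, and two coordinates determine a point of $M$. Hence $h'(p)=p'$ if and only if $p'_b=p_b$ and $p'_a=g(p)_a$. Symmetrically, $h(p)=p'$ if and only if $p'_a=p_a$ and $p'_b=g^{-1}(p)_b$. So every atom about $h$ or $h'$ is a disjunction of at most $m$ atoms about $g$. Substitute these into the formulas for $\pi_a$, $\pi_b$ and $R$. Then apply Theorem 2(a) and intersect with $H_aH_b$.

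2. *Intersection.* Since $H_a\cap H_b=\{\mathrm{id}\}$, the factorization $h^{-1}h'$ is unique. Therefore $A_{ab}[R\cap R']=A_{ab}[R]\cap A_{ab}[R']$.

3. *Composition.* Let $c$ be the third index. We claim that
$$A_{ab}[R\circ R']=\big(A_{ac}[R]\cdot A_{cb}[R']\big)\cap H_aH_b.$$
The inclusion from left to right follows from surjectivity of $\pi_c$. Conversely, an element of the right side has the form $(h^{-1}k)(k'^{-1}h')=u^{-1}u'$, where $h,u\in H_a$, $k,k'\in H_c$ and $h',u'\in H_b$. Then
$$(uh^{-1})(kk'^{-1})(h'u'^{-1})=\mathrm{id}.$$
The triple product property gives $k=k'$. So $\pi_c(k)$ witnesses that $(\pi_a(h),\pi_b(h'))\in R\circ R'$.

Each subexpression is translated once, for one pair of indices. The closure of the final block is a jump-free program of polynomial size, and it has a spill-free allocation exactly when the expression is nonempty. This completes the proof of Theorem 3. ∎

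***A Conditional Lower Bound.*** The next reduction is similar in spirit to the connection between tw-SETH and bounded-variable logic established by Lampis and Lu [11].

**Theorem 4.** *Assume tw-SETH, and let $\varepsilon>0$. Spill-free allocation cannot be decided in time $(r!)^{2-\varepsilon}n^{O(1)}$, even for programs with one loop and no `continue`. It cannot be decided in time $(r!)^{1-\varepsilon}n^{O(1)}$ for loop-free programs.*

*Proof.* The reductions above produce programs of these two kinds, so it suffices to show that $\tau\ge2$.

Take a CNF formula without empty clauses and a nice tree decomposition of width $t$ whose root and leaf bags are empty. Let $\ell=\lceil(t+1)/2\rceil$. Going down from the root, colour the variables with $2\ell$ colours so that the variables of each bag have distinct colours. A pair in $D^2$ gives one bit to each colour, and hence an assignment to each bag.

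For a node $w$, let $R_w$ contain the pairs whose assignment to the bag of $w$ extends to one satisfying all clauses contained in bags at or below $w$. We obtain $R_w$ as follows.

- At a leaf, it is $D^2$.
- At a join node, it is the intersection of the children's relations.
- At an introduce node, it is the child's relation intersected with the clauses contained in the bag.
- At a node that forgets a variable of colour $i$, let $R$ be the child's relation. Then $R_w=E_i\circ R$ if $i\le\ell$, and $R_w=R\circ E_{i-\ell}$ otherwise. Here $E_j$ is equality outside coordinate $j$.

The root expression has polynomial size and is nonempty exactly when the formula is satisfiable. An algorithm with exponent $\kappa<2$ would thus decide satisfiability in time $2^{\kappa t/2}$ times a polynomial. ∎

***The Size of the Tables.*** A bottom-up algorithm replaces each fragment by a summary. The next bound holds for every representation of these summaries.

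**Theorem 5.** *Fix $r\ge12$. Suppose every block is assigned a bit string, and the strings of any two blocks determine whether the closure of their parallel composition has a spill-free allocation. Then some string has at least $((r-10)!)^2$ bits. For jump-free blocks, the corresponding bound is $(r-10)!$.*

*Proof.* Let $m=r-10$. By Theorem 2(b), every subset of $\mathrm{Sym}(m)^2$ is the relation of some block. Two blocks with different relations are distinguished by composing them in parallel with a block for a suitable singleton. Hence $2^{(m!)^2}$ distinct strings are needed. The jump-free case uses Theorem 2(a) in the same way. ∎

The spill-free tables of Section 3 have $(r!)^2$ and $r!$ bits, so they are optimal within factors $r^{20}$ and $r^{10}$. The blocks in this proof can be exponentially long. The theorem therefore bounds table size as a function of $r$, and is not a time bound for short programs.

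## 6 Lower Bounds for Minimum-cost Allocation

When $V$ is much larger than $r$, most of the information in a state lies in which variables are kept in registers. We store one third of a truth assignment at the start of a loop body, one third at its end, and one third at the loop head. Creating an interference in a branch of its own goes back to [3], and formulas were encoded in allocation instances in [7].

**Theorem 6.** *Assume LD-C-SETH, and let $\varepsilon>0$. For no function $F$ can minimum-cost allocation be solved in time $F(r)\cdot V^{(3-\varepsilon)r}\cdot n^{O(1)}$. This holds even when the cost is the total weight of the spilled variables, and the weights and budget are at most $n$. For jump-free programs, the same holds with $2$ in place of $3$.*

***Variables and Restrictions.*** Fix $m$ and let $r=m+3$. Let $\psi$ be a NAND formula whose root is a gate and whose inputs are split into $3m$ words of $\ell$ bits. Put $k=2^\ell$.

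Each word gets a *group* of $k$ variables, one for each of its values. Call these groups $X_i,Y_i,Z_i$ for $i\in[m]$, and let $X,Y,Z$ be their respective unions. Each node $\gamma$ of $\psi$ gets a group $N_\gamma=\{\gamma^0,\gamma^1\}$. All these variables are *light* and have weight $1$. The budget $W$ is the number of light variables minus the number of groups.

A *restriction* $(A,j)$ says that at most $j$ variables of $A$ receive registers. We impose the following.

- Every group $A$ has the restriction $(A,1)$.
- A gate $\gamma$ with children $\eta,\theta$ has $(\{\eta^a,\theta^b,\gamma^{a\wedge b}\},2)$ for all $a,b\in\{0,1\}$.
- An input leaf $\gamma$ has $(A^a\cup\{\gamma^{1-a}\},1)$ for $a\in\{0,1\}$. Here $A^a$ consists of those values of the relevant word in which this input is $a$.
- The root and every leaf with the constant $1$ have $(\{\gamma^0\},0)$.

A choice of one variable from each group obeys all restrictions exactly when it describes a satisfying assignment together with the correct value of every node.

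***The Program.*** For each restriction $(A,j)$, take a fresh set $H$ of $r-j$ *heavy* variables of weight $W+1$. No set $A$ meets both $Y$ and $Z$. If $A\cap Z=\emptyset$, the restriction gets the branch

`def H; def A∩Y; use A∪H; def Y∖A`.

Otherwise, it gets the branch

`def H; def A∩Z; use A∪H; def Z∖A; break`.

A *choice* among fragments is a nested `if *` statement with those fragments as its branches. For a leaf $\gamma$, let $P_\gamma$ be a choice among the branches of its restrictions, including that of $N_\gamma$. For a gate $\gamma$ with children $\eta,\theta$, let $P_\gamma$ first define $N_\eta\cup N_\theta$. It then chooses among $P_\eta$, $P_\theta$ and the branches of its own restrictions, again including that of $N_\gamma$.

Let $P$ be a choice among $P_{\mathrm{root}}$ and the branches of the $3m$ word groups. The complete program is

`def Z; while * do def X∪N_root; P; use Y; def Z od; use Z`.

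***Correctness.*** The branch of a restriction needs only $A\setminus(Y\cup Z)$ to be live on entry, and all of $A\cup H$ is live just before its first read. By induction, $P_\gamma$ needs only variables of $X\cup N_\gamma$ on entry. Hence every live set is contained in a set of one of the forms

$$X\cup N_\gamma\cup N_\eta\cup N_\theta,\qquad Y,\qquad Z,\qquad A\cup H,$$

where $\gamma$ is a gate with children $\eta,\theta$.

All lifetimes are connected. A variable outside $Y\cup Z$ has a single write, which precedes all its reads. The pieces of a lifetime in $Y$ meet at the end of $P$, and those of a lifetime in $Z$ meet at the loop exit.

Suppose an allocation has cost at most $W$. It spills no heavy variable, so it obeys every restriction. In particular, it keeps at most one variable of each group in a register, and the budget forces exactly one. Thus $\psi$ is satisfiable.

Conversely, suppose $\psi$ is satisfiable. Keep the corresponding variable of each group and spill the other light variables. Use register $i$ for $X_i$, $Y_i$ and $Z_i$. Going down $\psi$, give each group $N_\gamma$ one of the remaining three registers, so that a gate and its two children get three different registers. Finally, give each set $H$ distinct registers not used by its set $A$. By the list of live sets above, this allocation is valid, and its cost is $W$.

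***Runtime.*** For fixed $m$, we have $V=O(k)$, and the program has $O(k|\psi|)$ statements. An algorithm as in Theorem 6 would therefore decide $\psi$ in time

$$O\big(k^{(3-\varepsilon)(m+3)+d}\,|\psi|^d\big)$$

for a constant $d$ independent of $m$. Choose $m$ so large that the exponent of $k$ is at most $(3-\varepsilon/2)m$. A formula with $\nu$ inputs, padded with fewer than $3m$ unused inputs, is then decided in time $O(2^{(1-\varepsilon/6)\nu}|\psi|^d)$.

A bounded fan-in circuit of depth $\delta\nu$ unfolds into a formula of size $2^{O(\delta\nu)}$. For small enough $\delta$, this contradicts LD-C-SETH.

For jump-free programs, use $2m$ words and omit $Z$ and the loop. The same argument applies. ∎

## 7 Conclusion

For spill-free allocation in the model of Section 2, the exponent $6$ of the general PCSP algorithm can be lowered to $\omega+\varepsilon$, and under tw-SETH it cannot go below $2$. Without `break` and `continue`, both bounds are halved. For minimum-cost allocation with polynomially bounded integer costs, the best constant $\kappa$ in $V^{\kappa r}$ is at most $\omega+1$, and under LD-C-SETH it is at least $3$.

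The gap between $2$ and $\omega$ remains open. By Theorem 3, closing it for spill-free allocation on structured programs is the same problem as closing it for succinct series-parallel CSP. We have not implemented the algorithms. Even with schoolbook matrix multiplication, their spill-free running times are $|G|\cdot(r!)^3$ and $|G|\cdot(r!)^{3/2}$, up to factors polynomial in $r$.
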